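# Microscopic correlations of non-Hermitian Dirac operators with a growing number of flavors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gaussian matrix model for three-dimensional QCD with chemical potential, with the quark determinants taken in absolute value, was solved by Akemann for a fixed number $N_f$ of flavor pairs. We determine how fast $N_f$ may grow with the matrix size $N$, and we allow complex masses with arbitrary positive real multiplicities. At weak non-Hermiticity, with the parameter $\alpha$ in a compact subset of $(0,\infty)$ and the scaling adjusted to $N+N_f$, each $k$-point function equals its microscopic form up to a factor $1+o(1)$ when $N_f$, the rescaled masses and the arguments are $o(N^{2/3}/\log^{5/3}N)$. The exponent $2/3$ is optimal for this statement. At strong non-Hermiticity the relative error is exponentially small in the bulk when the region screening the masses stays macroscopically away from the edge of the spectral ellipse. For fixed masses with multiplicities proportional to $N$, the microscopic form is wrong by an exponential factor once this region leaves the ellipse. For massless flavors the threshold is $N_f/N=(1-\tau)/2\tau$.

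## 1 Introduction

Random matrix models describe the small eigenvalues of the Dirac operator in a phase with broken chiral or flavor symmetry. In three dimensions the relevant model is the unitary ensemble with quark determinants inserted [2]. A chemical potential moves the eigenvalues into the complex plane [3]. Akemann [1] modeled this effect by the elliptic Ginibre ensemble and computed all microscopic correlation functions with $2N_f$ massive flavors, at both weak and strong non-Hermiticity. His result is a ratio of determinants of sizes $k+N_f$ and $N_f$, built from the kernel of Fyodorov, Khoruzhenko and Sommers [4] or from that of Ginibre [5].

The limit in [1] is taken entry by entry, so $N_f$ has to be fixed. When $N_f$ grows, the determinant in the denominator can be far smaller than the error in its entries. When the determinants carry non-integer powers, as for rooted quarks, there is no such ratio to start from. The purpose of this article is to remove both restrictions and to find where the microscopic formulas cease to hold.

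Later work has extended [1] in several ways. General products of characteristic polynomials were computed in [7], and chiral partition functions in [8]. Universality was argued in [9] and proved for certain flavorless ensembles in [10, 12]. The weak limit was studied as a bandlimited process in [11], where a point charge at the origin is also discussed.

At strong non-Hermiticity a fixed number of charges of fixed real strength is treated in [13, 14, 15]. One or two charges proportional to $N$ in the Ginibre ensemble are analyzed in [16], and a slowly growing number of separated unit charges appears in [18]. The limiting support of the elliptic ensemble with one macroscopic charge was found in [17]. There the ratio $(1-\tau)/2\tau$ already occurs, as the point where the support changes its topology. We know of no earlier estimate that is uniform over the mass configurations considered here, and of none for growing $N_f$ at weak non-Hermiticity.

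Our approach is to write each correlation function as a product of densities and each density as the value of an extremal problem. We then transport trial functions between the finite-$N$ problem and the microscopic one, keeping the masses in place. The ingredients have the following origins. Treating masses as additional eigenvalues is the idea of [6, 1]. Proving local limits by comparing Christoffel functions goes back to [19]. The use of Hörmander's estimate with an equilibrium potential as weight is taken from [20]. Screening regions are the quadrature domains of [22], which were applied to Coulomb gases in [23].

Section 2 contains the reduction at finite $N$. Section 3 treats the weak limit (Theorem 1) and its optimality. Section 4 treats the strong limit (Theorem 2) and the critical number of flavors (Theorem 3). Open questions are collected in Section 5.

## 2 General result: massive correlations as an extremal problem

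We consider the eigenvalue partition function

$$
\mathcal Z=\int\prod_{j=1}^N\Big(d^2z_j\,e^{-\frac N{1-\tau^2}(|z_j|^2-\tau\,\mathrm{Re}\,z_j^2)}\prod_f|z_j-m_f|^{2q_f}\Big)\,|\Delta(z_1,\dots,z_N)|^2 . \tag{2.1}
$$

Here $0\le\tau<1$, $\Delta$ is the Vandermonde determinant, and there are finitely many masses $m_f\in\mathbb C$ with real multiplicities $q_f>0$. The model of [1] has imaginary $m_f$ and $q_f=1$. We put

$$N_f=\sum_fq_f,\qquad n=N+N_f .$$

The microscopic variables are $\xi=x+iy=\kappa z$ and $\mu_f=\kappa m_f$. In the weak case (I) and the strong case (II) we choose

$$
\begin{aligned}
\text{(I)}\quad&\kappa^2=\frac{2nN}{1+\tau},&&\Phi=\frac{2y^2}{\alpha^2},&&\gamma=e^{-\xi^2/4n},\qquad\alpha^2=2n(1-\tau),\\
\text{(II)}\quad&\kappa^2=\frac N{1-\tau^2},&&\Phi=|\xi|^2,&&\gamma=e^{\tau\xi^2/2}.
\end{aligned}\tag{2.2}
$$

In both cases the Gaussian weight in (2.1) is exactly $|\gamma|^2e^{-\Phi}$. For fixed $N_f$ these scalings agree asymptotically with those of [1], up to the factor $\sqrt{1-\tau^2}$ in case (II).

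For a measure $\sigma$ let $U_\sigma(\xi)=\int\log|\xi-\mu|\,d\sigma(\mu)$. The flavors are encoded in

$$\sigma=\sum_fq_f\delta_{\mu_f},\qquad W=e^{2U_\sigma-\Phi},\qquad\|g\|^2=\int|g|^2W\,d^2\xi .$$

Let $\mathcal F_\sigma$ be the space of entire functions of finite norm. We need two subspaces, the second in case (I) only:

$$
\mathcal P_\sigma=\{\gamma p:\ p\text{ a polynomial},\ \deg p<N\},\qquad
\mathcal B_{\sigma,h}=\{g\in\mathcal F_\sigma:\ g\text{ has exponential type}\le h\}.
$$

The function $u_g=\log|g|+U_\sigma$ is subharmonic, with Riesz measure at least $\sigma$. On any unit disc $\Phi$ differs from a harmonic function by a bounded amount. The sub-mean inequality therefore gives

$$
|g(\xi)|^2W(\xi)\le C\int_{|\xi'-\xi|\le1}|g|^2W\,d^2\xi' , \tag{2.3}
$$

with $C$ independent of $\sigma$. In case (I) it follows that $u_g\le C_0$ on $\mathbb R$ whenever $\|g\|=1$. By the Phragmén–Lindelöf theorem,

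$$
u_g\le C_0+h|y|\qquad(g\in\mathcal B_{\sigma,h},\ \|g\|=1). \tag{2.4}
$$

In particular all three spaces are Hilbert spaces with a reproducing kernel $K$. To each we attach the functions $\det[K(\xi_i,\xi_j)]\prod_jW(\xi_j)$.

- For $\mathcal P_\sigma$ these are the $k$-point correlation functions $\rho^\sigma_N$ of (2.1) in the variable $\xi$.
- For $\mathcal B_{\sigma,h}$ we call them $\rho^\sigma_{S,h}$.
- The *microscopic correlation functions* $\rho_S^\sigma$ are $\rho^\sigma_{S,1}$ in case (I) and those of $\mathcal F_\sigma$ in case (II). They do not involve $N$.

**Lemma 1.** *For each of these spaces,*

$$
\rho^\sigma(\xi)=W(\xi)\sup_{\|g\|=1}|g(\xi)|^2,\qquad
\rho^\sigma(\xi_1,\dots,\xi_k)=\prod_{j=1}^k\rho^{\sigma_j}(\xi_j), \tag{2.5}
$$

*where $\sigma_j=\sigma+\sum_{i<j}\delta_{\xi_i}$. For $\mathcal P_\sigma$ we require $k\le N$, and the $j$-th factor has $N-j+1$ eigenvalues and the same $n$, $\gamma$ and $\Phi$.*

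*Proof.* The first formula is the Cauchy–Schwarz inequality. For the second we may assume that the points are distinct. Write the Gram determinant as a product of squared distances. The $j$-th one is the diagonal value at $\xi_j$ of the kernel of the subspace vanishing at $\xi_1,\dots,\xi_{j-1}$. Division by $\prod_{i<j}(\xi-\xi_i)$ maps this subspace isometrically onto the space belonging to $\sigma_j$. ∎

For $\sigma=0$, Plancherel's theorem in case (I) and the orthogonality of monomials in case (II) give the microscopic kernels

$$
K^{\rm I}(\xi,\xi')=\frac1{\pi\alpha}\int_{-1}^1\frac{du}{\sqrt{2\pi}}\,e^{-\alpha^2u^2/2+iu(\xi-\bar\xi')},\qquad K^{\rm II}(\xi,\xi')=\frac1\pi e^{\xi\bar\xi'} .
$$

For distinct masses with $q_f=1$, Lemma 1 then yields

$$
\rho_S^\sigma(\xi_1,\dots,\xi_k)=\prod_{j=1}^ke^{-\Phi(\xi_j)}\;
\frac{\det\begin{bmatrix}K(\xi_j,\xi_l)&K(\xi_j,\mu_{f'})\\K(\mu_f,\xi_l)&K(\mu_f,\mu_{f'})\end{bmatrix}}{\det[K(\mu_f,\mu_{f'})]} \tag{2.6}
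$$

with $K=K^{\rm I}$ or $K^{\rm II}$. These are the two main formulas of [1]. By (2.5) it suffices to compare the densities $\rho_N^\sigma(\xi)$ and $\rho_S^\sigma(\xi)$, provided we do so uniformly in $\sigma$.

We use Hörmander's estimate in two forms. Let $w\not\equiv-\infty$ be subharmonic on $\mathbb C$, and let $F$ be bounded with compact support and $I=\int|F|^2e^{-2w}<\infty$.

- **(H1)** There is a solution of $\bar\partial v=F$ with $\int|v|^2e^{-2w}(1+|\xi|^2)^{-2}\le I$.
- **(H2)** If $2\partial\bar\partial w=1$ near the support of $F$, there is a solution with $\int|v|^2e^{-2w}\le2I$.

The first is Theorem 4.4.2 of [21]. The second is Lemma 4.4.1 there, applied to smooth strictly subharmonic functions decreasing to $w$.

**Lemma 2.** *Let $X\ge1$ and $|\xi_0|\le X/2$. Let $g$ be holomorphic near $|\xi|\le2X$, and let $w\not\equiv-\infty$ be subharmonic on $\mathbb C$ with $|g|\le\delta e^w$ on $X\le|\xi|\le2X$. Then there is an entire function $G=\vartheta g-r$ with $G(\xi_0)=g(\xi_0)$, where $0\le\vartheta\le1$ is supported in $|\xi|\le2X$ and*

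$$
\int|r|^2e^{-2w}(1+|\xi|^2)^{-3}\,d^2\xi\le C\delta^2 . \tag{2.7}
$$

*Proof.* Take $\vartheta=1$ on $|\xi|\le X$ with $|\nabla\vartheta|\le C/X$. Apply (H1) to $F=g\,\bar\partial\vartheta/(\xi-\xi_0)$, for which $I\le C\delta^2/X^2$. The solution $v$ is holomorphic near $\xi_0$. Put $r=(\xi-\xi_0)v$ and use $|\xi-\xi_0|^2\le2X^2(1+|\xi|^2)$. ∎

## 3 Microscopic limit I: weak non-Hermiticity

In this section we use the scaling (I), with $\alpha$ in a fixed compact subset of $(0,\infty)$. Constants depend only on this subset.

**Theorem 1.** *There are $C$ and $n_0$ such that the following holds for $n\ge n_0$ and $2\le L\le n^{2/3}$. If $N_f+k\le L$, and all $|\mu_f|\le L$ and $|\xi_j|\le L$, then*

$$
e^{-k\eta}\rho_S^\sigma(\xi_1,\dots,\xi_k)\le\rho_N^\sigma(\xi_1,\dots,\xi_k)\le e^{k\eta}\rho_S^\sigma(\xi_1,\dots,\xi_k),\qquad
\eta=\frac{CL(\log n)^{5/3}}{n^{2/3}} . \tag{3.1}
$$

No separation of the masses or arguments is assumed. Fixed $L$ and $q_f=1$ give the weak limit of [1].

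By Lemma 1 we only need the case $k=1$, at a point $\xi_0=x_0+iy_0$ with $|\xi_0|\le L$. We first enclose $\rho_N^\sigma$ between two functions $\rho^\sigma_{S,h}$ with $h$ close to 1. Then we control the dependence on $h$.

### 3.1 Three comparison potentials

Set

$$M=\lceil6\log n\rceil,\qquad\varepsilon=15(M/n)^{2/3},\qquad X=2eM/\varepsilon,\qquad Q=8L,\qquad h_0=1-2\varepsilon .$$

Then $X^2/n^2\le\varepsilon/100$, $L/X\to0$ and $1/n=o(\varepsilon)$.

We define potentials $E$, $V_n$ and $V_\infty$ from the functions

$$
P_E=1-\frac{t^2}{4n^2},\qquad P_n=1-\frac2n-\frac{t^2}{4n^2}-\frac{Q^2}{t^2},\qquad P_\infty=h_0^2-\frac{Q^2}{t^2},
$$

all of whose zeros are real. For $y>0$ the potential is $\mathrm{Im}\int^\xi P^{1/2}dt$. The integral starts at a real point where $P>0$, and the root is positive at all such points. We extend the result evenly in $y$.

The following properties are read off from the integrand. Each potential is even in $x$. It vanishes on the real set $\{P\ge0\}$ and is negative on the rest of $\mathbb R$. Its Riesz measure is $\pi^{-1}(P_+)^{1/2}dt$ on $\mathbb R$, plus $Q\delta_0$ in the case of $V_n$ and $V_\infty$. As $\xi\to\infty$ at fixed $n$,

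$$
E=\log|\gamma|+n\log|\xi|+O(1),\quad V_n=\log|\gamma|+(n-2)\log|\xi|+O(1),\quad V_\infty=h_0|y|+O(1). \tag{3.2}
$$

The density of $E$ is at most $1/\pi$. Hence $|y|-E$ is subharmonic, and $\partial_y(E-\log|\gamma|)\le1$ for $y>0$. Thus

$$
E(\xi)\le|y|+\frac{y^2}{4n}-(|x|-3n)_+ ,\qquad\text{and}\qquad E(\xi)\le(1+\varepsilon)|y|\ \text{ for }|\xi|\le2X. \tag{3.3}
$$

The second bound uses $|P_E|^{1/2}\le1+\varepsilon$ in that disc. The maximum principle outside $[-2n,2n]$ gives the counterpart of (2.4):

$$
u_g\le C_0+E\qquad(g\in\mathcal P_\sigma,\ \|g\|=1). \tag{3.4}
$$

Let $\Sigma=\{t\in\mathbb R:|t|\ge Q/h_0\}$ and $T=V_n-V_\infty$. The poles at the origin cancel, so $T$ is continuous, and it is subharmonic off $\Sigma$. We claim that

$$
T\le\log n\ \text{ on }\mathbb R,\qquad T\ge\varepsilon|y|\ \text{ on }X\le|\xi|\le2X. \tag{3.5}
$$

For $x>0$ we have

$$V_n(x)\le-\int_x^\infty(Q^2/t^2-1)_+^{1/2}dt=V_\infty(x/h_0)\le V_\infty(x)+Q\log(1/h_0).$$

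Since $Q\varepsilon=O(\log^{2/3}n)$, the first bound follows. On the upper half of the annulus,

$$
P_n^{1/2}-P_\infty^{1/2}=\frac{1-h_0^2-2/n-t^2/4n^2}{2+o(1)},
$$

which is within $\varepsilon/10$ of $2\varepsilon$. Integrate along the circular arc from the nearer of the points $\pm|\xi|$, where $T=0$. The arc has length at most $\pi|y|/2$, and the second bound follows.

Finally we adapt $V_\infty$ to the given masses. Let $\omega_\mu$ be the harmonic measure of the disc $|\xi|<2L$ seen from $\mu$. For $|\mu|\le L$ we have $\omega_\mu\le3\omega_0$, so $\sigma'=Q\omega_0-\int\omega_\mu\,d\sigma(\mu)$ is a positive measure. Therefore

$$B=V_\infty-Q\log|\xi|+U_{\sigma'}$$

is subharmonic. It satisfies

$$
B+U_\sigma=V_\infty\ \text{ for }|\xi|\ge2L,\qquad B+U_\sigma\le0\ \text{ on }\mathbb R. \tag{3.6}
$$

The equality holds because $U_{\omega_\mu}=\log|\xi-\mu|$ outside the disc. For the inequality we use the explicit form

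$$V_\infty=Q\,\mathrm{Re}\Big[\sqrt{1-\zeta^2}+\log\frac{\zeta}{1+\sqrt{1-\zeta^2}}\Big],\qquad\zeta=h_0\xi/Q .$$

This is negative on $|\xi|=2L$, where $|\zeta|\le1/4$, and the maximum principle covers the interior of the disc.

### 3.2 Comparison with the bandlimited spaces

**Proposition 1.** *At the point $\xi_0$,*

$$
(1-C\varepsilon\log n)\,\rho^\sigma_{S,1-2\varepsilon}\le\rho_N^\sigma\le(1+C\varepsilon\log n)\,\rho^\sigma_{S,1+3\varepsilon}.
$$

*Proof.* We localize with $S(\xi)=(\sin\zeta/\zeta)^M$, where $\zeta=\varepsilon(\xi-x_0)/M$. It satisfies

$$
|S(\xi_0)|\ge1,\qquad|S|\le e^{\varepsilon|y|},\qquad|S|\le e^{\varepsilon|y|-M}(X/|\xi|)^M\ \text{ for }|\xi|\ge X. \tag{3.7}
$$

Let $g$ be a unit vector in $\mathcal P_\sigma$ or in $\mathcal B_{\sigma,h_0}$. By (2.4), (3.3) and (3.4), $u_g\le C_0+2|y|$ on $|\xi|\le2X$. Splitting the integral at $|y|=\log n$ gives

$$
\int_{|\xi|\le2X}|g|^2e^{4\varepsilon|y|}W\le e^{4\varepsilon\log n}+CX\int_{|y|\ge\log n}e^{5|y|-2y^2/\alpha^2}dy\le1+C\varepsilon\log n . \tag{3.8}
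$$

*Upper bound.* Let $g\in\mathcal P_\sigma$ and put $w=\log|g|+(1+2\varepsilon)|y|-E$. This function is subharmonic, and $w+U_\sigma\le C_0+(1+2\varepsilon)|y|$ by (3.4). By (3.3) and (3.7), $|Sg|\le e^{-M}e^w$ on the annulus.

Lemma 2 gives an entire function $G=\vartheta Sg-r$. By (2.7) and the sub-mean inequality, $G$ has type at most $1+2\varepsilon$. Moreover,

$$
\|Sr\|^2\le Ce^{-2M}\sup_\xi|S|^2(1+|\xi|^2)^3e^{2w+2U_\sigma-\Phi}\le Cn^{-6}.
$$

With (3.8) we conclude that $SG\in\mathcal B_{\sigma,1+3\varepsilon}$ and $\|SG\|^2\le1+C\varepsilon\log n$. Since $|SG(\xi_0)|\ge|g(\xi_0)|$, the upper bound follows from (2.5).

*Lower bound.* Let $g\in\mathcal B_{\sigma,h_0}$ and put

$$w=\max\{\log|g|-C_0-1,\ B\}+T .$$

Off $\Sigma$ both terms are subharmonic. Near $\Sigma$ the maximum equals $B$, by (2.4), (3.6) and the vanishing of $V_\infty$ on $\Sigma$. There $w=V_n-U_\sigma$, which is subharmonic because the masses lie away from $\Sigma$. So $w$ is subharmonic on $\mathbb C$.

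By (2.4), (3.5) and (3.6) we have $w+U_\sigma\le\log n$ on $\mathbb R$. By (2.4) and (3.2) we have $w+U_\sigma\le V_n+O(1)$ at infinity. The maximum principle outside $[-2n,2n]$ gives $w+U_\sigma\le E+\log n$ everywhere.

On the annulus, (3.5) and (3.7) give $|Sg|\le Ce^{-M}e^w$. Lemma 2 produces $G=\vartheta Sg-r$, and by (3.3)

$$
\|r\|^2\le Ce^{-2M}n^2\sup_\xi(1+|\xi|^2)^3e^{2E-\Phi}\le Cn^{-4}.
$$

At infinity $w\le\log|\gamma|+(N-2)\log|\xi|+O(1)$. So (2.7) shows that $|G/\gamma|^2|\xi|^{-2N-2}$ is integrable there, and $G/\gamma$ is a polynomial of degree less than $N$. Thus $G\in\mathcal P_\sigma$, $|G(\xi_0)|\ge|g(\xi_0)|$ and $\|G\|^2\le1+C\varepsilon\log n$. ∎

### 3.3 Dependence on the bandwidth

**Proposition 2.** *For $1/2\le h\le h'\le2$,*

$$
\rho^\sigma_{S,h}(\xi_0)\le\rho^\sigma_{S,h'}(\xi_0)\le(h'/h)^{CL\log L}\rho^\sigma_{S,h}(\xi_0).
$$

*Proof.* The first inequality follows from the inclusion of the spaces. For the second we dilate about $\xi_0$. The cost is measured by

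$$
2+(\xi-\xi_0)\cdot\nabla\log W\le\Lambda(\xi):=2+\frac{4L|y|}{\alpha^2}+2|\xi-\xi_0|\int\frac{d\sigma(\mu)}{|\xi-\mu|}.
$$

We claim that every unit vector $g\in\mathcal B_{\sigma,2}$ satisfies

$$
\int\Lambda|g|^2W\le CL\log L. \tag{3.9}
$$

Put $I(y)=\int e^{2u_g(x+iy)}dx$. There is $|y'|\le1$ with $I(y')\le C$. By (2.4), the function $u_g-2|y-y'|$ is bounded above. In each half-plane $y\gtrless y'$ it is therefore majorized by the Poisson integral of its boundary values. Jensen's inequality and Fubini's theorem give the Plancherel–Pólya bound

$$I(y)\le Ce^{4|y|}.$$

Hence the first two terms of $\Lambda$ contribute $O(L)$. For $|\xi|\ge2L$ the third term is at most $6L$. It remains to show that

$$
\int_{|\xi|\le2L}|g|^2W\int\frac{d\sigma(\mu)}{|\xi-\mu|}\,d^2\xi\le C\log L. \tag{3.10}
$$

Cover the disc by closed unit lattice squares. For a square in the row $j\le y\le j+1$, let $s$ be the maximum of $e^{2u_g}$ on it, attained at $\zeta$. The sub-mean inequality and the bound on $I$ show that the values $s$ in this row sum to at most $Ce^{4|j|}$. Jensen's formula on the circle of radius $et$ about $\zeta$, together with (2.4), gives

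$$
\sigma\{|\mu-\zeta|\le t\}\le C(1+|j|+t)+\log_+(1/s).
$$

We use this bound for $t\le L$ and the bound $\sigma(\mathbb C)\le L$ for $t>L$. The integral of $\int d\sigma(\mu)/|\xi-\mu|$ over the square is then at most

$$
C\int_0^\infty\frac{\sigma\{|\mu-\zeta|\le t\}}{(1+t)^2}\,dt\le C\big(\log L+|j|+\log_+(1/s)\big).
$$

Now $s\log_+(1/s)\le s\log L+1/L$, and each row contains $O(L)$ squares. Row $j$ therefore contributes at most $Ce^{4|j|}(\log L+|j|)$ times the maximum of $e^{-\Phi}$ on it. Summing over $j$ proves (3.10), and with it (3.9).

For $g\in\mathcal B_{\sigma,h'}$ and $1\le t\le h'/h$, let $g_t(\xi)=g(\xi_0+(\xi-\xi_0)/t)$. This function has type at most $h'/t$ and the same value at $\xi_0$. Its norm is given by

$$\|g_t\|^2=t^2\int|g(\xi)|^2\,W\big(\xi_0+t(\xi-\xi_0)\big)\,d^2\xi .$$

It is finite and bounded in $t$, by the bound on $I$ and because the dilation changes $U_\sigma$ by $O(1)$ at infinity. The weight $W$ is absolutely continuous on every line. So (3.9), applied to $g_s/\|g_s\|$, yields

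$$\|g_t\|^2\le\|g\|^2+CL\log L\int_1^t\|g_s\|^2\,\frac{ds}s .$$

By Gronwall's inequality $\|g_t\|^2\le t^{CL\log L}\|g\|^2$. Take $t=h'/h$ and use (2.5). ∎

Propositions 1 and 2 show that $\rho_N^\sigma(\xi_0)$ and $\rho_S^\sigma(\xi_0)$ agree up to a factor $\exp O(\varepsilon L\log n)$. Together with Lemma 1 this proves Theorem 1.

### 3.4 Optimality of the exponent 2/3

We write $\asymp$ for equality up to factors bounded above and below.

**Proposition 3.** *Let $\sigma=q\delta_0$ with an integer $1\le q\le N$. For $n\ge n_0$,*

$$
\lim_{\xi\to0}\frac{\rho_N^\sigma(\xi)}{\rho_S^\sigma(\xi)}\asymp\exp\int_0^{q/2}\log\Big(1-\frac{4t^2}{n^2}\Big)dt\ \le\ e^{-q^3/6n^2}.
$$

*In particular this ratio tends to zero when $q/N^{2/3}\to\infty$.*

*Proof.* The limit is the ratio of the two kernels at $(0,0)$. After a Fourier transform, the microscopic kernel is comparable to $q!^{-2}$ times the least squared norm in $L^2[-1,1]$ of a monic polynomial of degree $q$. The Legendre polynomials give $K_S(0,0)\asymp4^{-q}/q!^2$.

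At finite $N$ the flavorless orthogonal polynomials are the Hermite polynomials $He_l(\xi/\sqrt{n'})$, where $n'=2n\tau/(1+\tau)=n+O(1)$. Their squared norms are $l!\,\tau^{-l}$ times the total mass of the weight [24]. Since $\tau^{-l}\asymp1$ for $l<n$, the squared norm on $\mathcal P_\sigma$ is comparable to $\int_{\mathbb R}|p|^2x^{2q}e^{-x^2/2n'}dx$.

Only even polynomials contribute at the origin. For this real weight they are Laguerre polynomials with parameter $q-\frac12$ in the variable $x^2/2n'$. Summing the first $J=\lceil N/2\rceil$ terms gives

$$
K_N(0,0)\asymp\frac{\Gamma(J+q+\frac12)}{(2n)^{q+1/2}\,\Gamma(J)\,\Gamma(q+\frac12)\,\Gamma(q+\frac32)}\asymp\frac{4^{-q}}{q!^2}\prod_{j=0}^{q-1}\Big(1+\frac{2j-q}n\Big).
$$

Replacing the sum of the logarithms by an integral changes it by $O(1)$. ∎

## 4 Microscopic limit II: strong non-Hermiticity

We now use the scaling (II). Let $\mathcal E$ be the open ellipse centered at the origin with horizontal and vertical semi-axes

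$$a=\sqrt{n\frac{1+\tau}{1-\tau}},\qquad b=\sqrt{n\frac{1-\tau}{1+\tau}} .$$

In this section $E$ denotes $\log|\gamma|$ plus the potential of the measure $\pi^{-1}1_{\mathcal E}\,d^2\xi$, plus a constant. By the classical formula for the potential of an ellipse, the constant can be chosen so that

$$
E=\tfrac12|\xi|^2\ \text{ on }\overline{\mathcal E},\qquad E<\tfrac12|\xi|^2\ \text{ elsewhere}. \tag{4.1}
$$

At infinity $E=\log|\gamma|+n\log|\xi|+O(1)$.

We say that a compact set $D$ *screens* $\sigma$ if there is a measure $0\le\lambda\le\pi^{-1}1_D\,d^2\xi$ with $U_\lambda\ge U_\sigma$ everywhere and equality off $D$. The masses then lie in $D$.

**Theorem 2.** *There are absolute constants $C,c>0$ such that the following holds for all $N$, $\tau$, $\sigma$ and $k\le N$. Suppose that a compact convex set $D\subset\mathcal E$ screens $\sigma^*=\sigma+\sum_{j=1}^k\delta_{\xi_j}$, and let $d$ be its distance from $\partial\mathcal E$. Then, at $(\xi_1,\dots,\xi_k)$,*

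$$
\big(1-Ck(1+\operatorname{diam}D)\,e^{-cd^2}\big)\,\rho_S^\sigma\le\rho_N^\sigma\le\rho_S^\sigma . \tag{4.2}
$$

*Proof.* By Lemma 1 it suffices to treat one point $\xi_0$, assuming $\sigma+\delta_{\xi_0}\le\sigma^*$. The upper bound follows from $\mathcal P_\sigma\subset\mathcal F_\sigma$. For the lower bound we may assume that $d$ is large.

*Step 1: corrections that vanish at $\xi_0$.* Let $E_*$ be $\frac12|\xi|^2$ or $E$. Let $F$ be bounded with compact support disjoint from $D$. If $E_*=E$, assume also that the support lies in $\mathcal E$. The function

$$w=E_*-U_\lambda+U_{\sigma^*-\sigma-\delta_{\xi_0}}$$

is subharmonic, and $2\partial\bar\partial w=1$ near the support of $F$. Also $e^{-2w}\ge|\xi-\xi_0|^2e^{2U_\sigma-2E_*}$, with equality off $D$. Apply (H2) to $F/(\xi-\xi_0)$ and multiply the solution by $\xi-\xi_0$. This gives $r$ with

$$
\bar\partial r=F,\qquad r(\xi_0)=0,\qquad\|r\|^2\le\int|r|^2e^{2U_\sigma-2E_*}\le2\|F\|^2 . \tag{4.3}
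$$

*Step 2: decay of the extremal function.* Let $g$ be the normalized reproducing kernel of $\mathcal F_\sigma$ at $\xi_0$. It attains the supremum in (2.5) and is orthogonal to every element of $\mathcal F_\sigma$ vanishing at $\xi_0$.

Take any open disc containing $D$, with center $\zeta$ and radius $R$, and write $t=|\xi-\zeta|$. For $t\ge R$,

$$
W=t^{2N_f}e^{-t^2}|A|^2,\qquad A=e^{-\bar\zeta\xi+|\zeta|^2/2}\prod_f\Big(1-\frac{\mu_f-\zeta}{\xi-\zeta}\Big)^{q_f}.
$$

The function $A$ is holomorphic, single-valued and zero-free there. The terms of the Laurent series of $Ag$ about $\zeta$ are orthogonal on every circle, and the $l$-th term has radial density proportional to $t^{2l+2N_f+1}e^{-t^2}$.

Let $\ell\ge8$ and $t_0=R+\ell/2$. Split $g=g_-+g_+$, where $Ag_-$ contains the terms with $2l+2N_f+1<2t_0^2$. For these terms the logarithmic derivative of the density is at most $-2(t-t_0)$ when $t\ge t_0$. For the other terms it is at least $2(t_0-t)$ when $t\le t_0$. Shifting $t$ by $\ell/4$ toward $t_0$ gives

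$$
\|g_-\|_{t\ge R+\ell}\le e^{-\ell^2/16},\qquad\|g_+\|_{R\le t\le R+1}\le e^{-\ell^2/32}\|g_+\|_{t\ge R+1},
$$

where subscripts indicate the domain of integration.

Let $\vartheta(t)$ increase linearly from 0 at $R$ to 1 at $R+1$. Apply (4.3) with $E_*=\frac12|\xi|^2$ and $F=g_+\bar\partial\vartheta$. Then $\vartheta g_+-r$ lies in $\mathcal F_\sigma$ and vanishes at $\xi_0$. Hence

$$
\|g_+\|^2_{t\ge R+1}\le\langle\vartheta g_+,g\rangle=\langle r,g\rangle\le2e^{-\ell^2/32}\|g_+\|_{t\ge R+1}.
$$

It follows that $\|g\|_{t\ge R+\ell}\le3e^{-\ell^2/32}$. Since $D$ is convex, the distance from a given point to the disc can be made arbitrarily close to its distance from $D$. With (2.3) we obtain

$$
|g(\xi)|^2W(\xi)\le Ce^{-c\operatorname{dist}(\xi,D)^2}. \tag{4.4}
$$

*Step 3: passing to a polynomial.* Now let $\vartheta$ decrease linearly from 1 to 0 as $\operatorname{dist}(\xi,D)$ goes from $d-2$ to $d-1$. This collar lies in $\mathcal E$ and has area at most $C(\operatorname{diam}D+d)$. By (4.4), $F=g\bar\partial\vartheta$ satisfies $\|F\|\le C(1+\operatorname{diam}D)e^{-cd^2}$, with a smaller $c$.

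Apply (4.3) with $E_*=E$. The function $G=\vartheta g-r$ is entire, and $|G/\gamma|^2|\xi|^{-2N}$ is integrable at infinity. So $G\in\mathcal P_\sigma$. Since $G(\xi_0)=g(\xi_0)$ and $\|G\|\le1+\|F\|$, formula (2.5) gives $\rho_N^\sigma(\xi_0)\ge(1-2\|F\|)\rho_S^\sigma(\xi_0)$. ∎

### 4.1 Light flavors and the partition function

If all masses and arguments lie in $|\xi|\le R$, then the disc of radius $R+\sqrt{N_f+k}$ screens $\sigma^*$. To see this, spread each point mass uniformly over a disc of radius $\sqrt{N_f+k}$ about it.

Thus for fixed $k$ and $\delta>0$, the relative error in (4.2) is $O(e^{-c(\delta)b^2})$ as soon as

$$b\to\infty,\qquad R=o(b),\qquad N_f\le(1-\delta)b^2 .$$

For $\tau>0$ the inequality $N_f<b^2$ is equivalent to

$$
N_f<\frac{1-\tau}{2\tau}\,N . \tag{4.5}
$$

Here $\tau$ may depend on $N$. For fixed $N_f$ and $R$, the strong formula of [1] holds whenever $N(1-\tau)\to\infty$.

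Theorem 2 also gives the partition function. For distinct masses with $q_f=1$, the flavorless average of the determinants is an explicit multiple of the flavorless $N_f$-point function of $n$ eigenvalues [1, 7]. The multiple contains the squared norms $\pi l!(1-\tau^2)^{-l-1/2}$ of the monic orthogonal polynomials. Applying (4.2) with $\sigma=0$ and $k=N_f$, we find

$$
\Big\langle\prod_{f}\prod_{j=1}^N|\xi_j-\mu_f|^2\Big\rangle
=(1-\theta)\prod_{l=N}^{n-1}\frac{l!}{(1-\tau^2)^{l+1/2}}\ \prod_fe^{-\tau\,\mathrm{Re}\,\mu_f^2}\ \frac{\det[e^{\mu_f\bar\mu_{f'}}]}{|\Delta(\mu)|^2}.
$$

Here $0\le\theta\le CN_f(1+\operatorname{diam}D)e^{-cd^2}$ for any compact convex $D\subset\mathcal E$ screening the masses.

### 4.2 The critical number of flavors

The screening condition is necessary as well as sufficient, apart from the borderline case. We use the existence theorem for quadrature domains [22]. It states that for every finite positive combination $\sigma$ of point masses there is a bounded open set $\Omega$ containing them such that $\lambda=\pi^{-1}1_\Omega\,d^2\xi$ satisfies $U_\lambda\ge U_\sigma$, with equality off $\Omega$.

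Fix $\tau$ and finitely many masses $m_f$, and let $q_f=c_fN$ with fixed $c_f>0$. By scaling we may take $\Omega=\sqrt N\,\Omega_1$ and $\mathcal E=\sqrt N\,\mathcal E_1$, with $\Omega_1$ and $\mathcal E_1$ independent of $N$.

**Theorem 3.** *In this setting the following hold.*

*(a) Suppose $\overline{\Omega_1}\subset\mathcal E_1$, and let $Y\subset\mathcal E_1$ be compact. There is $c>0$ such that $\rho_N^\sigma=(1+O(e^{-cN}))\rho_S^\sigma$, uniformly for $k\le cN$ and $\xi_1,\dots,\xi_k\in\sqrt N\,Y$.*

*(b) Suppose a component of $\Omega_1$ is not contained in $\overline{\mathcal E_1}$. For each point $\zeta$ of that component there is $c>0$ such that $\rho_N^\sigma(\sqrt N\zeta)\le e^{-cN}\rho_S^\sigma(\sqrt N\zeta)$ for large $N$.*

*Proof.* (a) Let $D_0$ be the convex hull of $\overline\Omega\cup\sqrt N\,Y$. It screens $\sigma$, and its distance from $\partial\mathcal E$ is proportional to $\sqrt N$.

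Sweep $\sum_j\delta_{\xi_j}$ by harmonic measure onto the boundary of the $\sqrt k$-neighborhood of $D_0$. Then average over discs of radius $\sqrt k$. The resulting measure has density at most $1/\pi$ and gives no mass to $D_0$. Both operations raise the potential, and they leave it unchanged outside the $2\sqrt k$-neighborhood. That closed neighborhood therefore screens $\sigma^*$. For $k\le cN$ with $c$ small, Theorem 2 applies with $d\ge c'\sqrt N$.

(b) Put $\xi_0=\sqrt N\zeta$ and $w_0=\frac12|\xi|^2-U_\lambda$. The function $w_0$ is continuous and subharmonic, and it is harmonic in $\Omega$. Moreover $W\le e^{-2w_0}$, with equality off $\Omega$.

Let $g\in\mathcal P_\sigma$ be a unit vector. By (2.3) and the maximum principle outside $\mathcal E$, we have $u_g\le C+E$. Let $\omega$ be the harmonic measure at $\xi_0$ of the component of $\Omega$ in question. Then

$$
\log|g(\xi_0)|-w_0(\xi_0)\le C-\int\big(\tfrac12|\xi|^2-E\big)\,d\omega=C-c_1N,
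$$

where $c_1$ is independent of $N$ by scaling.

We check that $c_1>0$. The component contains a point outside the convex set $\overline{\mathcal E}$. That point is the barycenter of its own harmonic measure, which therefore charges the complement of $\overline{\mathcal E}$. By Harnack's inequality so does $\omega$, and (4.1) gives $c_1>0$.

It remains to find $G\in\mathcal F_\sigma$ with $|G(\xi_0)|=e^{w_0(\xi_0)}$ and polynomially bounded norm. Near $|\xi-\xi_0|\le2$ choose a holomorphic $g_0$ with $|g_0|=e^{w_0}$. Let $\lambda'$ have density $1/\pi$ on a disc of radius $\sqrt3$ outside $\Omega$, with center $\zeta'$ at distance $O(\sqrt N)$ from $\xi_0$. Then $w=w_0-U_{\lambda'}$ is subharmonic, and $e^{2U_{\lambda'}}\asymp(1+|\xi-\zeta'|^2)^3$.

Apply Lemma 2, centered at $\xi_0$, with $X=1$ and $\delta^2=CN^3$. Since $1+|\xi-\xi_0|^2\le CN(1+|\xi-\zeta'|^2)$, it yields an entire $G$ with $G(\xi_0)=g_0(\xi_0)$ and

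$$\|G\|^2\le\int|G|^2e^{-2w_0}\le CN^6 .$$

By (2.5), $\rho_N^\sigma(\xi_0)\le CN^6e^{-2c_1N}\rho_S^\sigma(\xi_0)$. ∎

For massless flavors $\Omega$ is the disc of radius $\sqrt{N_f}$. Theorem 3 therefore shows that the constant in (4.5) cannot be increased.

## 5 Conclusions

The microscopic formulas of [1] remain valid for a growing number of flavors, and they extend to real multiplicities through the spaces $\mathcal B_{\sigma,1}$ and $\mathcal F_\sigma$. For light flavors at weak non-Hermiticity, relative accuracy holds up to $N^{2/3}$ flavors apart from a logarithmic factor, and it fails beyond that order. At strong non-Hermiticity it holds for a number of flavors proportional to $N$, until their screening region reaches the edge of the spectrum.

Several questions remain. We have not closed the logarithmic gap between Theorem 1 and Proposition 3, and we do not claim that the rate in (3.1) is optimal for bounded $N_f$. The case where the screening region is tangent to the ellipse is not covered, and neither is the range where $\alpha\to\infty$ and $N_f$ exceeds $b^2$. Finally, the extremal problem requires a positive weight, so a growing number of determinants without absolute value will need a different method.
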